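# Practical sample-and-hold stabilization under local optimizers and its computational complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inf-convolution feedback turns a control Lyapunov function (CLF) into a sample-and-hold controller, provided that a non-convex problem is solved to a prescribed global accuracy at every sample. This work asks how much of that optimization is unavoidable. For Lipschitz data with a uniform decay margin, a warm-started local search with a checkable stopping rule is shown to suffice. The cost of stabilization is then studied for systems of arbitrary dimension with finitely many control values, efficiently evaluable data, and polynomially bounded speeds, Lipschitz constants and inverse margins. For semiconcave CLFs, with the semiconcavity constant given in binary, a polynomial-time controller exists if and only if all problems in the local search class PLS are solvable in polynomial time. For merely Lipschitz CLFs, one exists if and only if P = NP. For CLFs with a Lipschitz gradient, again with a binary constant, stabilization is at least as hard as Sink-of-Verifiable-Line, and meeting the global accuracy is NP-hard.

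## I. Introduction

It was shown in [1] that a CLF, smooth or not, yields a feedback which stabilizes the system in the sample-and-hold sense. The feedback is read off a global minimizer of the inf-convolution of the CLF. Osinenko, Beckenbach and Streif [2] replaced the exact minimizer by an approximate one. Under a uniform Dini differentiability assumption, they bounded the optimality gap that can be tolerated. Subsequent work [3], [4] weakened the regularity assumption and retained the bound on the gap.

These results prescribe an accuracy but do not say what it costs. A local solver cannot, in general, certify a global gap. It is therefore natural to ask whether local optimization is enough, and whether some other controller could dispense even with that. For semiconcave CLFs, the answer given here is that local search is sufficient and, in the sense of polynomial-time reductions, necessary. Semiconcavity is a standard choice, since asymptotically controllable systems admit CLFs that are semiconcave away from the origin [5].

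Hardness results in control mostly concern deciding stability or stabilizability [6], [7]. Here, stabilizability is known, and a certificate with a polynomial margin is supplied. The closest results come from optimization. Finding stationary points of smooth functions is complete for PPAD ∩ PLS on a box [8] and for PLS on the plane [9]. Those reductions place the answer in exponentially fine digits, which a controller with polynomial margins need not resolve. Kornowski and Shamir [10] proved that even approaching an approximately stationary point of a Lipschitz function takes exponentially many local oracle calls. Their bound does not apply to an algorithm that can read the description of the function, or to a controller that knows the plant and may ignore the CLF.

Section II recalls the setting, and Section III states the aim and the computational model. The theorems are proved in Section IV and discussed in Section V. Section VI examines the accuracy requirement of [2] on an example.

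*Notation*: $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $\overline{\mathrm{co}}$ is the closed convex hull, $t_+=\max\{t,0\}$, and $\rho(v)=\sqrt{1+\|v\|^2}$. The cutoff $\theta(t)$ equals $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$, so that $0\le\theta'\le2$.

## II. Preliminaries

The system $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u\in\mathbb U$, is operated with a sampling period $\delta$:

$$\dot x=f(x,u_k),\qquad t\in[k\delta,(k+1)\delta].\tag{SH}$$

The value $u_k$ is chosen after a measurement $x_k$ of $x(k\delta)$ is received. Write $D_\vartheta V(x)=\liminf_{\mu\to0^+}(V(x+\mu\vartheta)-V(x))/\mu$. All bounds are expressed through one number $L\ge1$ and $w:=1/L$. The following conditions are assumed throughout:

$$V\text{ and every }f(\cdot,u)\text{ are }L\text{-Lipschitz},\qquad\|f(x,u)\|\le L,\tag{Lip}$$

$$V(0)=0,\qquad V(x)\ge(\|x\|-w)_+,\tag{Pos}$$

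$$V(x)\ge w\ \Longrightarrow\ \inf_{\vartheta\in\overline{\mathrm{co}}f(x,\mathbb U)}D_\vartheta V(x)\le-w.\tag{Dec}$$

The inf-convolution of $V$ is

$$V_\alpha(x)=\min_y\Phi(x,y),\qquad\Phi(x,y)=V(y)+\frac{\|x-y\|^2}{2\alpha^2}.$$

Let $y$ be a local minimizer of $\Phi(x,\cdot)$ and $\zeta=(x-y)/\alpha^2$. Then $\langle\zeta,\vartheta\rangle\le D_\vartheta V(y)$ for all $\vartheta$. A linear function has the same infimum over a set as over its closed convex hull, so

$$V(y)<w\quad\text{or}\quad\inf_{u\in\mathbb U}\langle\zeta,f(y,u)\rangle\le-w.\tag{1}$$

The class PLS [11] consists of the problems of finding a local optimum among strings of polynomial length, where a starting point, feasibility, costs and improving neighbors are computable in polynomial time. Finding a locally maximal weighted cut is a complete problem [12]. The statement that every PLS problem is solvable in polynomial time is written PLS = FP.

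The reductions start from the following *chain problem*. A *word* is a unit vector in $\mathbb W=\{\pm m^{-1/2}\}^m$. By padding, $m\ge4$ is a perfect square. The data are a word $e_0$ and Boolean circuits for a map $S:\mathbb W\to\mathbb W$ and a relation "$e$ is valid for $c$", where $c\in\{0,\dots,2^J\}$. It is promised that

$$e_0\text{ is valid for }0,\qquad e\text{ valid for }c<2^J\ \Longrightarrow\ S(e)\text{ valid for }c+1.\tag{2}$$

The task is to find a word valid for $2^J$. By convention, no word is valid for $c>2^J$.

The chain problem is PLS-hard. Indeed, every PLS problem reduces to finding $e$ with $\pi(S(e))\le\pi(e)$, for given circuits $S$ and $\pi:\mathbb W\to\{0,\dots,2^J-1\}$ (see [8], [11]). Redefine $S$ to fix the solutions, and call $e$ valid for $c$ if $e$ is a solution or $\pi(e)\ge c$.

If exactly one word is valid for each $c$, the chain problem is, up to padding, *Sink-of-Verifiable-Line* (SVL). It has no polynomial-time algorithm if indistinguishability obfuscation and injective one-way functions with sub-exponential security exist [13].

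## III. Work aim and contributions

The first aim is to replace the global accuracy requirement by conditions that a local routine can check.

**Definition 1.** Put $y_{-1}=x_0$. A *local optimizer* returns, at each sample $k$, a pair $(y_k,u_k)$ such that, with $\zeta_k=(x_k-y_k)/\alpha^2$,

$$\Phi(x_k,y_k)\le\min\{\Phi(x_k,x_k),\Phi(x_k,y_{k-1})\}+\delta^2,\tag{Warm}$$

$$V(y_k)\le2w\quad\text{or}\quad\langle\zeta_k,f(y_k,u_k)\rangle\le-w/2.\tag{Stop}$$

Neither condition involves $V_\alpha$. The term $\delta^2$ only allows for inexact comparison of computed values. By (1), any local minimizer reached by descent from the better of $x_k$ and $y_{k-1}$ qualifies, with a suitable $u_k$.

The second aim is to compare this scheme with all other controllers, which requires a computational model.

**Definition 2.** An *instance* consists of integers $n$ and $L$ in unary, a finite list $\mathbb U$, and programs for $f(\cdot,u)$ and $V$. On a rational point of bit length $l$, the programs return the value to within $2^{-q}$ in at most $(L+l+q)^{10}$ steps. Conditions (Lip), (Pos) and (Dec) are promised. Three classes of instances are distinguished.

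- *Lipschitz*: nothing more is assumed.
- *Semiconcave*: an integer $K\ge1$ is also given in binary, and $V-K\|\cdot\|^2/2$ is concave.
- *Smooth*: an integer $K\ge1$ is also given in binary, and $\nabla V$ is $K$-Lipschitz.

The total length of an instance is denoted by $N$.

In a semiconcave instance, $D_\vartheta V(y)$ is concave in $\vartheta$, and

$$V(y+\tau\vartheta)\le V(y)+\tau D_\vartheta V(y)+K\tau^2\|\vartheta\|^2/2\qquad(\tau\ge0).\tag{3}$$

Assumption 1 of [2] asks the difference quotients of $V$ to converge locally uniformly. Inequality (3) gives the upper half of that assumption, and smooth instances satisfy all of it. Binary encoding of $K$ reflects the role of the convergence rate in [2], where it affects the number of accurate digits but not the sampling period.

**Definition 3.** A *controller* is a deterministic algorithm, possibly with memory. It reads an instance and announces rationals $\delta,h\in(0,1]$. At sample $k$, it receives $x_k\in h\mathbb Z^n$, within $h$ of $x(k\delta)$ in each coordinate, and returns $u_k$. It is *efficient* on a class if there is a polynomial $P$ such that the following hold for all instances in the class, all $\|x(0)\|\le L$ and all such measurements:

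1. $1/\delta\le P(N)$;
2. the setup and each sample take at most $P(N)$ steps;
3. $\|x(t)\|\le4w$ for all $t\ge P(N)$.

The **main difficulty** lies in the lower bounds. By (Dec), the target is reached along a path of polynomial length. In a semiconcave instance, a descent direction is moreover easy to find at every point. An exponentially long search must thus be folded into a short path on which $V$ never flattens, and its result must be visible at a coarse scale. The **main contribution** is a CLF with these properties, together with the resulting equivalence between stabilization and local search.

## IV. Theoretical results

The first theorem needs neither differentiability of $V$ nor finiteness of $\mathbb U$.

**Theorem 1.** *Assume (Lip), (Pos) and (Dec), and let*

$$\alpha^2=\frac{w}{200L^3},\qquad0<\delta\le\frac{w\alpha^2}{24L^2},\qquad\|x_k-x(k\delta)\|\le\delta^2.\tag{4}$$

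*Under any local optimizer, the trajectory of (SH) satisfies*

$$V(x(t))\le\big(V(x(0))-wt/4\big)_++3w.$$

*In particular, $\|x(t)\|\le4w$ for all $t\ge4V(x(0))/w$.*

*Proof.* Let $d=\|x_k-y_k\|$. By (Warm) and (Lip), $d^2/(2\alpha^2)\le Ld+\delta^2$. Hence

$$\|x_k-y_k\|\le3L\alpha^2,\qquad\|\zeta_k\|\le3L.\tag{5}$$

During the $k$th period, $\|x(t)-y_k\|\le L\delta+\delta^2+3L\alpha^2\le5L\alpha^2$. Therefore, $\Delta=x_{k+1}-x_k$ satisfies

$$\|\Delta\|\le2L\delta,\qquad\|\Delta-\delta f(y_k,u_k)\|\le7L^2\alpha^2\delta.$$

Put $E_k=\Phi(x_k,y_k)$. Condition (Warm) at the next sample gives

$$\begin{aligned}E_{k+1}&\le E_k+\langle\zeta_k,\Delta\rangle+\|\Delta\|^2/(2\alpha^2)+\delta^2\\&\le E_k+\delta\big(\langle\zeta_k,f(y_k,u_k)\rangle+21L^3\alpha^2+3L^2\delta/\alpha^2\big)\\&\le E_k+\delta\big(\langle\zeta_k,f(y_k,u_k)\rangle+w/4\big).\end{aligned}$$

*Case 1*: the second alternative of (Stop) holds. Then $E_{k+1}\le E_k-\delta w/4$.

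*Case 2*: $V(y_k)\le2w$. Then (5) yields $E_{k+1}\le2w+5L^2\alpha^2+4L^2\delta\le5w/2$.

Thus $E_k\le\max\{E_0-k\delta w/4,\,5w/2\}$. Also, $E_0\le V(x(0))+2L\delta^2$, and $V(x(t))\le E_k+5L^2\alpha^2\le E_k+w/40$ during the $k$th period. This proves the bound on $V$, and (Pos) gives the last claim. ∎

**Theorem 2.** *In the model of Definitions 2 and 3, the following hold.*

*(a) An efficient controller for Lipschitz instances exists if and only if P = NP.*

*(b) An efficient controller for semiconcave instances exists if and only if PLS = FP. Unconditionally, there is a controller for them that is efficient apart from solving one PLS problem per sample.*

*(c) If an efficient controller for smooth instances exists, then SVL is solvable in polynomial time.*

*The lower bounds hold already for the driftless plants (6) below, started at one known state.*

*Proof.* Step 1 implements a local optimizer. Step 2 introduces the plant and finishes (a). Step 3 encodes a chain problem in a CLF, and Step 4 verifies its decay. Technical Lemmas 1 and 2 are proved in the appendix.

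**Step 1. Upper bounds**

Take $\alpha$ and the largest $\delta$ allowed by (4). The reaching time in Theorem 1 is at most $4L^3$. It suffices to implement Definition 1 on a grid $h\mathbb Z^n$ with $nh\le\delta^2$.

*Lipschitz instances.* By (1), a global minimizer of $\Phi(x_k,\cdot)$ and a suitable control satisfy (Warm) with margin $\delta^2$ and (Stop) with margin $w/2$. For a small inverse-polynomial $h$, a nearest grid point keeps half of these margins. Consider the problem of finding a grid point within distance $1$ of $x_k$, and a control, for which both conditions are certified by finite-precision evaluation. This is an NP search problem that has a solution. If P = NP, it is solvable in polynomial time.

*Semiconcave instances.* Put

$$\tau=\frac{w}{8L^2\max\{K,\alpha^{-2}\}},\qquad\kappa=\min\Big\{\frac{\delta^2}2,\frac{\tau w}{24}\Big\},\qquad h=\frac{\kappa}{6Ln}.$$

These numbers have polynomial bit length. Let $\hat\Phi$ be a polynomial-time approximation of $\Phi(x_k,\cdot)$, with values in $\kappa\mathbb Z$ and error at most $\kappa$.

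Define a PLS problem with cost $\hat\Phi$ as follows. The starting point is the cheaper of $x_k$ and $y_{k-1}$. The feasible points are the grid points that cost no more than the starting point. They satisfy (Warm), hence (5), and so have polynomial length. For each $u$, compute a grid point $y_u$ within $nh$ of $y+\tau f(y,u)$. The neighbors of $y$ are the feasible points among the $y_u$.

Let $y_k$ be a local optimum. Then $\hat\Phi(y_u)\ge\hat\Phi(y_k)$ for all $u$, because a cheaper point would be feasible. Suppose $V(y_k)>2w$. By (Dec) and the concavity of $D_\vartheta V$ in $\vartheta$, some $\vartheta=f(y_k,u)$ has $D_\vartheta V(y_k)\le-w$.

All points involved lie within $5L\alpha^2$ of $x_k$, where $\Phi(x_k,\cdot)$ is $6L$-Lipschitz. Together with (3), this gives

$$-3\kappa\le\Phi(x_k,y_k+\tau\vartheta)-\Phi(x_k,y_k)\le\tau\big(-w-\langle\zeta_k,\vartheta\rangle+w/8\big).$$

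Hence $\langle\zeta_k,\vartheta\rangle\le-3w/4$. Choosing $u_k$ to minimize $\langle\zeta_k,f(y_k,u)\rangle$ to within $w/4$ therefore ensures (Stop). This proves the upper bound in (b).

**Step 2. A gated plant**

Write $x=(z,s)\in\mathbb R^{n-1}\times\mathbb R$, and let $\mathbb U$ consist of the $2n$ signed coordinate vectors. For a Lipschitz function $g$ with values in $[0,1]$, consider

$$\dot z=(u_1,\dots,u_{n-1}),\qquad\dot s=\gamma(z,s)\,u_n,\qquad\gamma=\max\big\{g(z),\min\{1,(3-s)_+\}\big\}.\tag{6}$$

The gate $\gamma$ equals $1$ for $s\le2$ and $g(z)$ for $s\ge3$.

Start at $(0,4)$. The variable $s$ can move only during a period in which $z$ is constant. It therefore stays at $4$ until the first sample with $g(z)>0$. Up to that sample, the closed loop can be simulated exactly in rational arithmetic. Consequently, for $L\ge4$, *an efficient controller yields a point $z$ with $g(z)>0$ in polynomial time.*

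Now take a Boolean formula in $m=n-1$ variables, and identify assignments with words. Relative to a word $e$, decompose vectors as $v=ae+v^\perp$ with $a=\langle e,v\rangle$. Note that

$$a>m\|v^\perp\|\ \Longrightarrow\ v\text{ has the sign pattern of }e.\tag{7}$$

Put

$$g(z)=\sum_{e\text{ satisfying}}\min\big\{1,\,10(\langle e,z\rangle-m\|z^\perp\|)_+\big\},\qquad V=2\Big(|s|+\|z\|-\tfrac15\theta(s-1)g(z)\Big).$$

By (7), at most one summand is non-zero, and it is identified by the signs of $z$. Hence $g$ and $V$ are efficiently evaluable and $O(m)$-Lipschitz. Also, $V(x)\ge\|x\|$.

Suppose the formula is satisfiable. Then every $x\ne0$ has a unit direction in which $V$ has slope at most $-1$:

- If $s=0$, move $z$ toward $0$.
- If $s\ne0$ and $\gamma=1$, move $s$ toward $0$.
- If $s>2$, $g(z)=0$ and $z\ne0$, move $z$ toward $0$. Along this ray, $g$ stays zero.
- If $s>2$ and $0<g(z)<1$, move along the word whose summand is non-zero.
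- If $s>2$ and $z=0$, move along any satisfying word.

After division by $\sqrt n$, each of these directions lies in $\overline{\mathrm{co}}f(x,\mathbb U)$. This gives a Lipschitz instance with a polynomial $L$, in which $g(z)>0$ reveals a satisfying assignment. Running an efficient controller with a time limit thus decides satisfiability. This completes (a).

**Step 3. A CLF that counts**

Fix a chain problem, and let $L$ be a sufficiently large polynomial in its size. Set

$$Q=10^4m^2,\qquad A_j=2^LQ^{j+1},\qquad A=A_{J+1},\qquad\lambda=5m.$$

The construction uses *registers* $v_0,\dots,v_J\in\mathbb R^m$. Register $j$ stores a word $e$ by lying near $A_je$. The occupied registers will form the binary digits of a position in the chain.

*Reading the registers.* Let $\beta(v)=\theta(2-32m^2\|v\|^2)$, and put

$$B_j=\sum_{p\in\mathbb W\cup\{0\}}\beta(v_j/A_j-p),\qquad\omega_j=\prod_{i>j}B_i,$$

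where $\omega_j$ is defined for $-1\le j\le J$ and $\omega_J=1$. The summands of $B_j$ are supported in disjoint balls of radius $A_j/(4m)$. Moreover, $B_j=1$ within $A_j/(6m)$ of each center, and $\|\nabla B_j\|\le32m/A_j$.

Where $B_j>0$, let $p_j$ be the index of the non-zero summand. The register is *empty* if $p_j=0$ and *full* otherwise. Where $\omega_j>0$, put

$$c_j=\sum_{i>j,\ p_i\ne0}2^i.$$

*Channels.* For a word $e$, let

$$\ell_e(v)=\langle e,v\rangle-m\rho(v^\perp),\qquad\text{so that}\qquad\nabla\ell_e(v)=e-m\,v^\perp/\rho(v^\perp).$$

By (7), the sets $\{\ell_e\ge0\}$ are disjoint. Let $\psi_j$ be continuous and zero on $(-\infty,0]$. For $t>0$, its derivative is one of

$$\psi_j'(t)=2\min\{1,(A_j+1-t)_+\}\qquad\text{(sharp variant)},$$

$$\psi_j'(t)=2\min\{1,t,(A_j+1-t)_+\}\qquad\text{(rounded variant)}.$$

In both variants, $0\le\psi_j\le3A_j$. Define

$$H_j=\omega_j\sum_{e\text{ valid for }c_j+2^j}\psi_j(\ell_e(v_j)),$$

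with $H_j=0$ where $\omega_j=0$.

*Guidance.* Suppose $\omega_{-1}>0$ and register $J$ is empty. Let $j^*$ be the lowest index of an empty register. Let $e^*=S(p_i)$, where $i$ is the lowest index of a full register, or $e^*=S(e_0)$ if none is full. Put

$$G=\omega_{-1}\big(\rho(v_{j^*}-\lambda e^*)-\rho(v_{j^*})\big),$$

and $G=0$ elsewhere. Thus $|G|\le\lambda$. This term shifts the minimum of $\rho(v_{j^*})$ into the channel of $e^*$.

*The instance.* Set

$$R=G-\sum_{j=0}^JH_j,\qquad F=\sum_{j=0}^J\big(\rho(v_j)-1\big)+R.$$

With $z=(z_0,\dots,z_J)$ and $n=m(J+1)+1$, define

$$V(z,s)=\frac2A\Big[\rho(As)-1+\sum_{j=0}^J\big(\rho(Az_j)-1\big)+\theta(s-1)R(Az)\Big],\tag{8}$$

$$g(z)=\sum_{e\text{ valid for }2^J}\beta(Qz_J-e).$$

The function $g$ is $32mQ$-Lipschitz and efficiently evaluable. If $g(z)>0$, then $\|Qz_J-e\|<1/(4m)$ for a solution $e$ of the chain problem, so the signs of $z_J$ reveal $e$.

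**Step 4. Decay**

Use the sharp variant for a general chain problem and the rounded variant for SVL. Gradients are computed by the chain rule with the convention $\psi_j'(0)=0$. By Lemma 1, $D_\vartheta V\le\langle\nabla V,\vartheta\rangle$, and all requirements of Definition 2 other than (Dec) hold. To verify (Dec), let $V(z,s)\ge w$.

*Case 1*: $|s|<1/A$. The last term of (8) vanishes near the point. If $\|Az_j\|<1$ for all $j$, then $V\le(J+2)/A<w$. Hence $\|Az_j\|\ge1$ for some $j$, and $\|\nabla_zV\|\ge1$.

*Case 2*: $|s|\ge1/A$ and $\gamma=1$. By Lemma 1, $|\partial_sV|\ge1$, and both directions along the $s$-axis are available.

*Case 3*: $\gamma<1$. Then $s>2$, $g(z)<1$ and $\nabla_zV=2\nabla F(Az)$. If $\|\nabla F(Az)\|\le1/8$, Lemma 2 would give $g(z)=1$. Hence $\|\nabla_zV\|>1/4$.

In every case, some $u\in\mathbb U$ has $D_{f(x,u)}V(x)\le-1/(4\sqrt n)\le-w$. The sharp variant thus gives a semiconcave instance, and the rounded variant a smooth one. By Step 2, an efficient controller solves the underlying chain problem in polynomial time. This proves (b) and (c). ∎

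**Remark 1.** In Step 1, the number of values of $\hat\Phi$ on feasible points is polynomial in $L$ and $K$. Plain descent therefore gives an efficient controller when $K$ is polynomially bounded. The hardness in (b) and (c) requires curvature that is large in magnitude, although short to write down.

**Remark 2.** Several ingredients are borrowed. Stability from a warm start is familiar in suboptimal predictive control [14], and $y_k$ resembles the guide of [15] and the internal model of [16]. A narrow channel cut into a norm, with the apex shifted into it, appears in [10]. Checkpoints along a verifiable line appear in the pebbling arguments of [17], [13]. What Step 3 adds to these ingredients is the storage of each checkpoint at its own length scale. Coarse registers can then switch fine ones while their own gradients barely change.

## V. Discussion

Theorem 2 measures what the regularity of a CLF is worth computationally. A Lipschitz CLF, even with polynomial margins, may leave the controller with an NP-hard search. Semiconcavity reduces that search to a local one. Assumption 1 of [2] does not remove the difficulty, unless SVL is easy. The lower bounds use only the trajectory of the plant. They therefore apply equally to Dini aiming, predictive control, and any other method that fits Definition 3.

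The result also explains what the inf-convolution provides. For a semiconcave CLF, steepest descent feedback stabilizes without any search over $y$ [18]. However, the sampling period guaranteed by (3) scales as $1/K$. The period in (4) is independent of $K$, and the price is a local search at each sample. By Theorem 2(b), no controller can have both a polynomial sampling rate and polynomial work per sample on all such instances, unless PLS = FP.

The bounds are worst-case, and both the dimension and the number of inputs grow in the hard instances. Two questions are left open. The exact complexity of the smooth class lies between SVL and PLS and is not determined here. Also, the controller of Theorem 1 stores $y_{k-1}$. It is not shown that a static feedback can be computed by local search alone.

## VI. Case study

This section examines the global accuracy requirement on the integrator $\dot x=u$, with $\mathbb U$ as in Step 2. This plant is trivial to stabilize.

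**Proposition 1.** *For smooth instances with the plant $\dot x=u$, and any choice of $\alpha$ with $2^{-L}\le\alpha^2\le1/L$, it is NP-hard to find $y$ with $\Phi(x,y)<V_\alpha(x)+\alpha^2$ at the state $x=(0,4)$.*

*Proof.* Given a formula, use (8) with $J=0$, the rounded variant and $L\ge Q$. Omit $G$, and let the words valid for $1$ be the satisfying assignments. Lemma 1 and Cases 1 and 2 of Step 4, now with $\gamma\equiv1$, show that this is a smooth instance whether or not the formula is satisfiable.

Let $s^*$ minimize

$$\varphi(s)=\frac2A\big(\rho(As)-1\big)+\frac{(s-4)^2}{2\alpha^2}.$$

Then $|s^*-4|\le2\alpha^2$, so $s^*\ge2$. If the signs of $z$ do not form a satisfying word, then $\Phi(x,(z,s))\ge\varphi(s^*)$ for all $s$.

For a satisfying word $e$, the number $\ell=\ell_e(A\alpha^2e)=A\alpha^2-m$ lies in $[1,A_0]$. Hence $\psi_0(\ell)=2\ell-1$, and

$$\Phi\big(x,(\alpha^2e,s^*)\big)\le\varphi(s^*)+2\alpha^2-4\alpha^2+\frac{4m+2}A+\frac{\alpha^2}2\le\varphi(s^*)-\alpha^2.$$

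So, if the formula is satisfiable, every $y$ of the stated accuracy reveals a satisfying assignment. ∎

The conditions in the proof of [2, Theorem 1] force a gap of at most $\delta\bar w/20\le\alpha^2\bar w^2/(200\bar f^2)$, where $\bar w$ is the minimal decay rate and $\bar f$ the speed bound. Here $\bar f=1$, and $\bar w\le2$, as is seen on the negative $s$-axis. The required gap is therefore below $\alpha^2$, and meeting it is NP-hard for the stated range of $\alpha$.

Even a PLS oracle cannot deliver this accuracy in polynomial time, unless NP = coNP. Indeed, the answers of such an oracle can be guessed and verified, which would certify unsatisfiability. By Theorem 2(b), the same oracle suffices to stabilize every semiconcave instance.

## VII. Conclusion

This work studied how much optimization is needed to stabilize a system from a given CLF. Under Lipschitz bounds and a uniform decay margin, global accuracy can be replaced by a warm start and a local stopping rule. For finite control sets, polynomial margins and a semiconcavity constant given in binary, stabilization is polynomial-time equivalent to local search. It remains at least as hard as SVL for smooth CLFs and becomes NP-hard for merely Lipschitz ones.

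## Appendix

Both lemmas use the following decomposition of the gradient with respect to register $j$:

$$\nabla_jF=\nu_j-\omega_j\,\psi_j'(\ell_e(v_j))\,\nabla\ell_e(v_j)+r_j.\tag{9}$$

Here $\nu_j=\nabla\rho(v_j)$, except that, where $j^*$ is defined,

$$\nu_{j^*}=(1-\omega_{-1})\nabla\rho(v_{j^*})+\omega_{-1}\nabla\rho(v_{j^*}-\lambda e^*).$$

The middle term of (9) is present only if $\omega_j>0$ and $\ell_e(v_j)>0$ for a word $e$ valid for $c_j+2^j$. There is at most one such word.

The remainder $r_j$ collects the terms in which $B_j$ is differentiated. These come only from $G$ and from the finer channels $H_i$ with $i<j$. Therefore

$$\|r_j\|\le\frac{32m}{A_j}\Big(\lambda+3\sum_{i<j}A_i\Big)\le\frac{160m^2+192m}Q\le0.04.\tag{10}$$

**Lemma 1.** *The function (8) has the following properties, which hold also without promise (2) or with $G$ omitted.*

*(i) It is semiconcave in the sharp variant and has a Lipschitz gradient in the rounded variant, with a constant $K=2^{\mathrm{poly}(L)}$. In both, $D_\vartheta V\le\langle\nabla V,\vartheta\rangle$.*

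*(ii) It satisfies (Pos) and is $O(m\sqrt{J+1})$-Lipschitz. Moreover, $|\partial_sV|\ge1$ for $|s|\ge1/A$.*

*(iii) It can be evaluated as required in Definition 2.*

*Proof.* (i) Expand the products $\omega_j$ over all strings of symbols $p_i$. The last term of (8) becomes a sum of $2^{\mathrm{poly}(L)}$ products, each with polynomially many factors. In the rounded variant, each factor, its gradient and the Lipschitz constant of its gradient are bounded by $2^{\mathrm{poly}(L)}$. Since $\nabla\rho$ is $1$-Lipschitz, the claim follows for this variant.

In the sharp variant, $\psi_j=\max\{0,\hat\psi_j\}$, where $\hat\psi_j$ is the odd extension of $\psi_j|_{[0,\infty)}$. This extension is bounded and has a Lipschitz derivative. Each channel term has a non-negative cutoff factor $\chi$, and

$$-\chi\,\psi_j(\ell_e)=\min\{0,\,-\chi\,\hat\psi_j(\ell_e)\}.$$

A minimum of two functions with Lipschitz gradients is semiconcave, with the same type of constant. The convention $\psi_j'(0)=0$ selects the gradient of a branch attaining the minimum, namely the first if $\ell_e\le0$ and the second otherwise. Thus $\nabla V$ is the gradient of a differentiable function touching $V$ from above, which gives the inequality.

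(ii) One has $|R|\le\lambda+3\sum_{j\le J}A_j\le7A/Q$. Where $\theta(s-1)>0$, this is at most $(\rho(As)-1)/2$. Hence

$$V\ge\frac1A\Big[\rho(As)-1+\sum_j\big(\rho(Az_j)-1\big)\Big]\ge\Big(\|x\|-\frac{J+2}A\Big)_+.$$

Together with $V(0)=0$ and $(J+2)/A<w$, this gives (Pos). Next,

$$\big|\partial_sV-2As/\rho(As)\big|\le28/Q,$$

so $|\partial_sV|\le3$ everywhere and $|\partial_sV|\ge1$ for $|s|\ge1/A$. Finally, $\nabla_{z_j}V/2$ is a convex combination of $\nabla\rho(Az_j)$ and $\nabla_jF(Az)$. By (9) and (10), its norm is $O(m)$.

(iii) The only word that can contribute to $B_j$ or $H_j$ is the one with the sign pattern of $v_j$. The symbols $p_j$ are found by exact rational comparisons. Evaluation then takes $O(J+1)$ calls to the given circuits and $O(n^2)$ arithmetic operations and square roots, at a precision linear in $L+l+q$. For large $L$, this meets the time bound. ∎

**Lemma 2.** *Consider the sharp variant for any chain problem, or the rounded variant for SVL. If $\|\nabla F(v)\|\le1/8$, then $\|v_J-A_Je\|\le4m$ for a word $e$ valid for $2^J$.*

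*Proof.* Call register $j$ *settled* if either $\|v_j\|\le300m$, or $\|v_j-A_je\|\le4m$ for a word $e$ valid for $c_j+2^j$. Since $300m<A_j/(6m)$, the function $B_j$ equals $1$ in a neighborhood of a settled value.

*All registers are settled.* Proceed downward from $j=J$. Suppose that the registers above $j$ are settled, so that $\omega_j=1$, and that $\|v_j\|>300m$. For non-zero vectors $\xi,\xi'$,

$$\Big\|\nabla\rho(\xi)-\frac\xi{\|\xi\|}\Big\|\le\frac1{\|\xi\|},\qquad\Big\|\frac\xi{\|\xi\|}-\frac{\xi'}{\|\xi'\|}\Big\|\le\frac{2\|\xi-\xi'\|}{\|\xi'\|}.$$

These give $\|\nu_j-v_j/\|v_j\|\|\le1/(295m)+1/30\le0.04$. By (9) and (10), the channel term must be present, and

$$\Big\|\frac{v_j}{\|v_j\|}-\psi'e+m\psi'\frac{v_j^\perp}{\rho(v_j^\perp)}\Big\|\le\frac14,\qquad\psi':=\psi_j'(\ell_e(v_j)).\tag{11}$$

Since $\ell_e(v_j)>0$ and $m\ge4$, one has $\langle e,v_j\rangle\ge0.95\|v_j\|$. The component of (11) along $e$ then gives $0.7\le\psi'\le1.25$. The component orthogonal to $e$ is a sum of two non-negative multiples of $v_j^\perp$. Therefore $m\psi'\|v_j^\perp\|/\rho(v_j^\perp)\le1/4$, and so $\|v_j^\perp\|\le1$.

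It follows that $\ell_e(v_j)\ge298m-1>1$. Together with $0<\psi'<2$, this forces $A_j<\ell_e(v_j)<A_j+1$. Hence $\|v_j-A_je\|\le2m+2\le4m$, and register $j$ is settled.

*Register $J$ is full.* Suppose it is empty. Then $c:=c_{-1}<2^J$, and $j^*$ and $e^*$ are defined. The lowest full register $i$ holds a word valid for $c_i+2^i=c$. If no register is full, then $c=0$ and $e_0$ is valid for $c$. By (2), $e^*$ is valid for $c+1$.

All registers below $j^*$ are full, so $c+1=c_{j^*}+2^{j^*}$. Thus $H_{j^*}$ contains the channel of $e^*$.

Write $\xi=v_{j^*}$, so that $\|\xi\|\le300m<A_{j^*}$, and put $\nu=\nabla\rho(\xi-\lambda e^*)$. All $B_j$ equal $1$ near $v$, so (9) becomes

$$\|\nu-\psi'\nabla\ell_e(\xi)\|\le1/8,\tag{12}$$

where $\psi'=\psi'_{j^*}(\ell_e(\xi))$, or $\psi'=0$ if the channel term is absent.

The value $\psi'=2$ is impossible, since the component along $e$ would then be at most $-1$. If $\|\xi-\lambda e^*\|\le1$, then $3m-1\le\ell_{e^*}(\xi)<A_{j^*}$, which gives $\psi'=2$. Hence $\|\xi-\lambda e^*\|>1$ and $\|\nu\|>1/\sqrt2$, which also rules out $\psi'=0$. Therefore $0<\psi'<2$ and $0<\ell_e(\xi)<A_{j^*}$. In the sharp variant, this is a contradiction.

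In the rounded variant, it means that $0<\ell_e(\xi)<1$. Uniqueness of the word valid for $c+1$ gives $e=e^*$. Consequently, $\nu^\perp$ and $m\psi'\xi^\perp/\rho(\xi^\perp)$ are both non-negative multiples of $\xi^\perp$, and by (12) each has norm at most $1/8$. Thus

$$|\langle\nu,e\rangle|\ge\sqrt{1/2-1/64}>0.69.$$

Since $|\langle\nu,e\rangle-\psi'|\le1/8$ and $\psi'>0$, it follows that $\langle\nu,e\rangle>0$ and $\psi'\ge1/2$. The latter implies $\|\xi^\perp\|\le1$. But then

$$\langle e,\xi\rangle=\ell_e(\xi)+m\rho(\xi^\perp)\le1+2m<\lambda,$$

so $\langle\nu,e\rangle<0$, a contradiction.

Register $J$ is therefore settled and full. As $c_J=0$, its word is valid for $2^J$. ∎
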